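# Synergistic Navigation with Obstacle-Blind Switching: Designs and a Sharp Logarithmic Limit in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the synergistic navigation function of Wang and Tayebi, the barrier term cancels out of the switching rule, which needs only the center of the obstacle and a lower bound on its radius. This paper asks whether the center is needed. We consider a single integrator among spherical obstacles with disjoint influence zones, with centers in a known compact region and radii in a known interval. An explicit switching rule, independent of the obstacles, gives global asymptotic stability with disturbance margin $\epsilon$ in $\mathbb R^n$, unless some center lies in a radius-dependent set of volume $O(\ln^{1-n}(1/\epsilon))$. In the plane, if the region is large enough and the obstacle-independent part of the feedback is bounded, no blind synergistic design improves on the order $1/\ln(1/\epsilon)$. If the planar obstacles have one known radius, the exceptional area drops to $O(\epsilon)$. The construction also makes an unknown navigation function on a submanifold synergistic with high probability, given nondegenerate saddles and a bound on their curvature. The proofs relate hysteresis switching to Kakeya and Nikodym sets.

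## I. Introduction

A robot that descends a navigation function in a sphere world reaches its destination from almost every initial position. Each obstacle creates a saddle point, however, and continuous time-invariant feedback cannot achieve global asymptotic stability (GAS) [1]. Synergistic hybrid feedback removes this obstruction by switching, with hysteresis, to a lower potential before an undesired equilibrium is reached [2], [3].

Hybrid obstacle avoidance schemes fall into two groups. The first alternates between a mode that approaches the destination and a mode that goes around an obstacle [4], [5]. The second switches by comparing Lyapunov functions [6], [7]. In both groups, the switching sets are drawn around the obstacles. Model-free synergistic schemes need no formula for the potential, but they switch on measured values of it [8]. Injected noise gives global convergence in a stochastic sense [9].

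Wang and Tayebi [10] obtained a synergistic navigation function by virtually rotating the robot about the center of a circular obstacle. The rotation preserves the distance to the obstacle, so the barrier term drops out of the switching rule. One rule therefore serves a whole range of radii, provided that the center is known.

In this paper, we ask what such a rule can achieve when it does not know where the obstacles are. We call the rule *blind*. The robot still feels the repulsive field, but the flow set, the jump set and the dynamics of the switching variable are fixed before the obstacles are placed. To our knowledge, this question has not been studied. The main contributions are the following.

1. For sphere worlds in $\mathbb R^n$ with disjoint influence zones and known bounds on centers and radii, we construct a blind design with $2^n$ reset values. It gives GAS with margin $\epsilon$ for any number of obstacles, provided that each center avoids a set of volume $O(\ln^{1-n}(1/\epsilon))$ determined by its radius (Theorem 1).
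2. With a random offset, the same switching term makes an unknown navigation function synergistic with probability $1-O(1/\ln(1/\epsilon))$, under nondegeneracy and curvature assumptions (Theorem 2).
3. For planar obstacles of one known radius, the exceptional centers can be confined to within $O(\epsilon)$ of finitely many lines (Proposition 1).
4. If the region of centers is large enough, every blind design fails for some center, and it can succeed for almost every center for at most $n-1$ radii. In the plane, under a bound on the feedback, the logarithmic rate in item 1 is optimal, whatever the dimension of the switching variable and the number of reset values (Theorem 3).

The construction borrows an idea from the theory of Kakeya sets, where successive binary digits of a family of lines are made to focus at successive distances; see Keich [11]. Kakeya sets in $\mathbb R^n$ with the exponent $1-n$ were recently constructed in [12], [13]. The additional constraint here is that the lines must come from the gradient of a minimum of smooth functions, since this is what a synergistic rule implements. The lower bound uses an $L^2$ estimate of the type introduced by Córdoba [14] and studied for light rays in [15]. We prove the version that we need and claim no novelty for that estimate.

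Section II states the problem. Section III presents the designs, and Section IV proves the limits of blind switching.

## II. Preliminaries

### A. Notations and Definitions

The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The Lebesgue outer measure of a set $E$ is $|E|$, and $\mathcal D$ denotes a Jacobian. Gradients and Hessians on a submanifold refer to the induced metric. Throughout, $n\ge2$, the destination is the origin, and $r_0>0$ is fixed. Constants denoted by $C$ or hidden in $O(\cdot)$ depend only on the fixed data of the statement at hand. They never depend on the parameters $N$, $\omega$ and $\epsilon$ introduced below, or on the particular sphere world.

### B. Hybrid Systems Framework

We use the solution and stability concepts of [16]. Let $\mathcal X\subset\mathbb R^n$ be a smooth submanifold without boundary, possibly an open set, that contains $0$. Let $\mathcal V:\mathcal X\times\mathbb R^\ell\to\mathbb R_{\ge0}$ be $C^2$, with compact sublevel sets and a nonempty zero set $\mathcal A\subset\{0\}\times\mathbb R^\ell$. Given a finite nonempty set $\Theta\subset\mathbb R^\ell$ and $\delta>0$, put
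$$\mu(p,\theta):=\mathcal V(p,\theta)-\min_{\bar\theta\in\Theta}\mathcal V(p,\bar\theta).$$
The feedback of [10] for $\dot p=u$, with unit gains, gives the closed loop
$$
\begin{aligned}
&\dot p=-\nabla_p\mathcal V,\quad \dot\theta=-\nabla_\theta\mathcal V &&\text{on }\mathcal F:=\{\mu\le\delta\},\\
&p^+=p,\quad \theta^+\in\arg\min_{\bar\theta\in\Theta}\mathcal V(p,\bar\theta)&&\text{on }\mathcal J:=\{\mu\ge\delta\}.
\end{aligned}\tag{1}
$$

**Definition 1.** As in [10, Definition 3], $\mathcal V$ is a *synergistic navigation function* with gap exceeding $\delta$ if it has no critical point in $\mathcal F\setminus\mathcal A$. It has *margin* $\epsilon\ge0$ if, in addition, $\|\nabla\mathcal V\|\ge\epsilon$ at all points of $\mathcal F$ with $\|p\|\ge r_0$.

**Lemma 1.** *If $\mathcal V$ is a synergistic navigation function with gap exceeding $\delta$, then $\mathcal A$ is GAS for (1). If it has margin $\epsilon>0$, then, under any input disturbance of norm at most $\epsilon/2$, every maximal solution reaches $\{\|p\|\le r_0\}$ in finite time without leaving $\mathcal X$.*

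*Proof.* See Appendix A. ∎

### C. Problem Statement and Motivation

Fix a compact set $\Omega\subset\mathbb R^n$ of possible centers, radii $0<\underline r<\bar r$, and barrier parameters $\varrho,r_s>0$. We assume that $\|c\|\ge\bar r+r_s+r_0$ on $\Omega$. An obstacle is a pair $(c,r)\in\mathcal P:=\Omega\times[\underline r,\bar r]$, and its *influence zone* is the ball $\|p-c\|<r+r_s$. A *sphere world* is a finite set of obstacles $(c_i,r_i)$, $i\geq 1$, with disjoint influence zones. Its free space is $\mathcal X=\{p:\|p-c_i\|>r_i\text{ for all }i\}$.

We use the barrier of [6], [10]:
$$B_{c,r}(p):=\varrho\,\phi(\|p-c\|-r),\qquad
\phi(z):=\begin{cases}(z-r_s)^2\ln(r_s/z),&0<z\le r_s,\\0,&z>r_s.\end{cases}$$
The repulsive force at clearance $z\in(0,r_s)$ has magnitude
$$\zeta(z):=-\varrho\phi'(z)=\varrho\Big(2(r_s-z)\ln\frac{r_s}{z}+\frac{(r_s-z)^2}{z}\Big).\tag{2}$$
This function has negative derivative and maps $(0,r_s)$ onto $(0,\infty)$. Let $d$ be its smooth inverse. For every $v\neq0$, one has the force balance
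$$v+\nabla B_{c,r}(p)=0\iff c=p-\big(r+d(\|v\|)\big)\frac{v}{\|v\|}.\tag{3}$$

**Definition 2.** A *blind design* is a triple $(U,\Theta,\delta)$ in which $U$ is a smooth synergistic navigation function on the empty world $\mathbb R^n\times\mathbb R^\ell$, with gap exceeding $\delta$. It *succeeds* (with margin $\epsilon$) in a sphere world if
$$\mathcal V(p,\theta)=U(p,\theta)+\sum_iB_{c_i,r_i}(p)\tag{4}$$
is a synergistic navigation function with gap exceeding $\delta$ (and margin $\epsilon$).

For (4), the function $\mu$, the jump map and $\nabla_\theta\mathcal V$ depend on $U$ alone. The function in [10] is of this form, with
$$U(p,\theta)=\tfrac12\|p_o+\mathcal R(\theta)(p-p_o)\|^2+\tfrac{\gamma_\theta}{2}\theta^2,$$
where $\mathcal R(\theta)$ is a planar rotation. By [10, Lemma 3], one choice of parameters succeeds for the single obstacle $(p_o,r)$ for all $r\in[\underline r,\bar r]$. Our objective is to determine how much of $\mathcal P$ one blind design can handle.

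## III. Hybrid Feedback with Blind Switching

### A. A Multiscale Switching Term

Fix $\lambda>0$. For a positive integer $N$, let
$$h:=2^{-2N},\qquad \delta_N:=\frac{\lambda h^2}{8N},\qquad \epsilon_N:=\frac{\lambda h}{N}.\tag{5}$$
Note that $N$ is of order $\ln(1/\epsilon_N)$ for large $N$.

For $m\in\mathbb Z$ and $i\le2N$, let $q_i(m)$ be the midpoint of the dyadic interval of length $2^{-i}$ that contains the cell $[mh,(m+1)h]$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac34,\frac34]$, vanishes outside $(-\frac54,\frac54)$, and satisfies $\sum_{j\in\mathbb Z}\chi(t-2j)=1$. For $y\in\mathbb R$ and $b\in\{0,1\}$, define
$$P_m(y):=\frac{\lambda}{2N}\sum_{i=N+1}^{2N}\big(y-q_i(m)\big)^2,\qquad
w_b(y):=\sum_{m\equiv b\ (\mathrm{mod}\ 2)}\chi\Big(\frac{y-q_{2N}(m)}{h}\Big)P_m(y).$$

Let $\psi(t):=t^2(1-t)^2$. Choose smooth functions $\sigma$ on $\mathbb R$ and $\beta$ on $\mathbb R^n$, with values in $[0,1]$, such that

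- $\sigma=0$ on $(-\infty,\frac13]$ and $\sigma=1$ on $[\frac23,\infty)$;
- $\beta=0$ for $\|p\|\le r_0/2$ and $\beta=1$ for $\|p\|\ge r_0$.

Given an offset $\omega\in\mathbb R^n$, write $y=p+\omega$. We take $\theta\in\mathbb R^n$, $\Theta:=\{0,1\}^n$, $\delta:=\delta_N$ and
$$W_N(p,\theta):=\sum_{l=1}^n\Big(\psi(\theta_l)+\beta(p)\big[(1-\sigma(\theta_l))w_0(y_l)+\sigma(\theta_l)w_1(y_l)\big]\Big)\ge0.\tag{6}$$
All functions of the form $V(p)+W_N(p,\theta)$ have the same $\mu$, and hence the same switching rule.

For $m\in\mathbb Z^n$, define $q_i(m)\in\mathbb R^n$ componentwise, and put
$$g_m(y):=\frac\lambda N\sum_{i=N+1}^{2N}\big(y-q_i(m)\big),$$
$$\Gamma_N:=\bigcup_{m\in\mathbb Z^n}\big\{(y,g):\|y-q_{2N}(m)\|_\infty\le h,\ \|g-g_m(y)\|\le\epsilon_N\big\}.\tag{7}$$

**Lemma 2.** *Suppose that $\delta_N<4/81$. Then:*

1. *$\|\nabla_pW_N\|\le C/N$ everywhere.*
2. *On $\mathcal F$, one has $\nabla_\theta W_N=0$ if and only if $\theta\in\Theta$.*
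3. *If $(p,\theta)\in\mathcal F$, $\|p\|\ge r_0$ and $\|v\|\le\epsilon_N$, then $(p+\omega,\nabla_pW_N(p,\theta)-v)\in\Gamma_N$.*

*Proof.* See Appendix B. ∎

For each slope $\nu\in[0,\lambda]$, there is a scale at which $\Gamma_N$ is nearly flat with slope $\nu$. This is the reason for the next lemma.

**Lemma 3.** *Let $S\subset\mathbb R^n$ be compact, and let $\Phi(y,g)\in\mathbb R^n$ have bounded first and second derivatives on the $s$-neighborhood of $S\times\{0\}$, where $s>0$. Let $k\ge1$. Suppose that for each $y\in S$ there is $\nu\in[0,\lambda]$ with*
$$\operatorname{rank}\big(\mathcal D_y\Phi(y,0)+\nu\,\mathcal D_g\Phi(y,0)\big)\le n-k.$$
*Then $|\Phi(\Gamma_N\cap(S\times\mathbb R^n))|\le CN^{-k}$ for all $N\ge N_0$. The constants $C$ and $N_0$ depend only on $n,\lambda,s$ and on bounds for the derivatives and for the diameter of $S$.*

*Proof.* See Appendix C. ∎

### B. Unknown Spherical Obstacles

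**Theorem 1.** *Let $\lambda>\max_{c\in\Omega}\|c\|/\underline r$, $\omega=0$ and $U_N:=\frac12\|p\|^2+W_N$. For all sufficiently large $N$, the triple $(U_N,\Theta,\delta_N)$ is a blind design, and there is a compact set $E_N\subset\mathcal P$ such that:*

1. *$|\{c:(c,r)\in E_N\}|\le CN^{1-n}$ for every $r\in[\underline r,\bar r]$;*
2. *the design succeeds with margin $\epsilon_N$ in every sphere world that has no obstacle in $E_N$.*

*Proof.* The function $U_N$ is smooth, has compact sublevel sets, and vanishes exactly on $\mathcal A=\{0\}\times\Theta$. Consider any sphere world and a point $(p,\theta)\in\mathcal F$.

If $\|p\|\le r_0/2$, then $\nabla_p\mathcal V=p$. By Lemma 2, the point is critical only if it lies in $\mathcal A$. If $\|p\|\ge r_0/2$ and $p$ is outside the influence zones, then $\|\nabla_p\mathcal V\|\ge r_0/2-C/N>\epsilon_N$ for large $N$. Applied to the empty world, this shows that the triple is a blind design.

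It remains to consider a point $p$ in the influence zone of an obstacle $(c,r)$ with $\|\nabla_p\mathcal V\|\le\epsilon_N$. Here $\|p\|\ge r_0$. Put $g:=\nabla_pW_N-\nabla_p\mathcal V$. Then $(p,g)\in\Gamma_N$, $\|g\|=O(1/N)$ and $p+g+\nabla B_{c,r}(p)=0$. By (3),
$$c=\Phi_r(p,g):=p-\big(r+d(\|p+g\|)\big)\frac{p+g}{\|p+g\|}.\tag{8}$$
On bounded subsets of $\{\|p\|\ge r_0/2,\ \|g\|\le r_0/4\}$, the first two derivatives of $\Phi_r$ are bounded uniformly in $r$.

Write $\tau(p):=r+d(\|p\|)$. Since $\|\Phi_r(p,0)\|=\big|\|p\|-\tau(p)\big|$, this quantity equals $\|c\|+O(\|g\|)$. The inequality $\|c\|>\tau(p)+r_0$ rules out $\|p\|<\tau(p)$ when $g$ is small. Hence
$$\|p\|-\tau(p)=\|c\|+O(\|g\|).\tag{9}$$
By the choice of $\lambda$, for large $N$ the point $p$ lies in the compact set
$$S_r:=\{p:\|p\|\ge r_0,\ \tau(p)\le\|p\|\le(1+\lambda)\tau(p)\}.$$
Item 2 therefore holds with the compact set
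$$E_N:=\{(c,r)\in\mathcal P:\ c\in\Phi_r(\Gamma_N\cap(S_r\times\mathbb R^n))\}.$$

For $p\in S_r$ and $v\perp p$, differentiating (8) gives
$$\big(\mathcal D_p\Phi_r(p,0)+\nu\,\mathcal D_g\Phi_r(p,0)\big)v=\Big(1-(1+\nu)\frac{\tau(p)}{\|p\|}\Big)v.$$
This vanishes for $\nu=\|p\|/\tau(p)-1\in[0,\lambda]$, so the matrix then has rank at most one. Lemma 3 with $k=n-1$ gives item 1, uniformly in $r$. ∎

**Remark 1.** On $\mathcal F\cap\{\|p\|\ge r_0\}$, one has $\nabla_pU_N=(1+\lambda)(p-\tilde p)$ with
$$\tilde p=\frac{\lambda}{1+\lambda}\cdot\frac1N\sum_{i=N+1}^{2N}q_i(m),$$
where $m$ indexes the cell selected by $\theta$. Thus the robot is attracted to a virtual destination. In [10], the virtual destination is the true one rotated about the obstacle. Here it is a scaled average of $N$ binary roundings of the robot's own position.

### C. Unknown Navigation Functions

The term (6) does not rely on the obstacles being spherical.

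**Theorem 2.** *Let $\mathcal X$ be as in Section II-B. Let $V:\mathcal X\to\mathbb R_{\ge0}$ be $C^2$, have compact sublevel sets, and vanish exactly at $0$. Suppose that:*

1. *$\|\nabla V\|$ is bounded away from zero outside some compact set;*
2. *the nonzero critical points are finite in number and satisfy $\|p\|>r_0$;*
3. *near each of them $V$ is smooth, and the Hessian there is nonsingular and has an eigenvalue in $[-\lambda,0)$.*

*Let $\omega$ be uniformly distributed in $[0,1]^n$. With probability at least $1-C/N$, where $C$ may depend on $V$, the function $\mathcal V=V+W_N$ is a synergistic navigation function with gap exceeding $\delta_N$ and margin $\epsilon_N$.*

*Proof.* It suffices to treat large $N$. The function $\mathcal V$ has compact sublevel sets and zero set $\mathcal A=\{0\}\times\Theta$. Let $\Pi_p$ be the orthogonal projection onto the tangent space of $\mathcal X$ at $p$.

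Let $p^*\ne0$ be a critical point of $V$, with Hessian $H$. By the implicit function theorem, $p^*$ has a bounded open neighborhood in $\{\|p\|>r_0\}$ in which, for small $g\in\mathbb R^n$, the equation
$$\nabla V(p)+\Pi_pg=0\tag{10}$$
has a unique solution $p=\xi(g)$. The map $\xi$ is smooth, and $\mathcal D\xi(0)=-H^{-1}\Pi_{p^*}$.

For $\|p\|\le r_0/2$, the critical points of $\mathcal V$ in $\mathcal F$ belong to $\mathcal A$, as before. Outside this ball and the above neighborhoods, $\|\nabla V\|$ has a positive lower bound. Lemma 2 then gives $\|\nabla_p\mathcal V\|>\epsilon_N$ there.

Hence the conclusion can fail only if $\|\nabla_p\mathcal V\|\le\epsilon_N$ at some $(p,\theta)\in\mathcal F$ with $p$ in the neighborhood of some $p^*$. In that case, put $y:=p+\omega$ and $g:=\nabla_pW_N-\nabla_p\mathcal V$, where $\nabla_pW_N$ is the gradient in $\mathbb R^n$. Then $(y,g)\in\Gamma_N$, $\|g\|=O(1/N)$, and (10) holds. Consequently,
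$$\omega=\Phi(y,g):=y-\xi(g),$$
with $y$ in a fixed compact set. At $g=0$, one has $\mathcal D_y\Phi+\nu\mathcal D_g\Phi=I_n+\nu H^{-1}\Pi_{p^*}$. This matrix is singular when $-\nu$ is an eigenvalue of $H$. By Lemma 3 with $k=1$, such offsets lie in a set of measure $O(1/N)$. Summing over the points $p^*$ completes the proof. ∎

**Remark 2.** The offset is drawn once. If it is not exceptional, the closed loop is GAS from all initial conditions, although the switching rule never evaluates $V$. An example is $V(R)=\operatorname{tr}(A(I_3-R))$ on $SO(3)$, embedded in $\mathbb R^9$ by $R\mapsto R-I_3$, with $r_0=1$. Here $A$ may be any unknown positive definite matrix with distinct eigenvalues, all at most $\lambda$.

### D. Planar Obstacles of Known Radius

When the radius is known, a single scale suffices.

**Proposition 1.** *Let $n=2$ and fix $r\in[\underline r,\bar r]$. There exist a blind design with $\theta\in\mathbb R$ and $\Theta=\{0,1\}$, finitely many lines through the origin, and constants $C,\epsilon_0>0$ with the following property. For every $\epsilon\in[0,\epsilon_0]$, the design succeeds with margin $\epsilon$ in each sphere world whose obstacles have radius $r$ and centers farther than $C\epsilon$ from these lines.*

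*Proof.* See Appendix D. ∎

## IV. Limits of Blind Switching

We now consider an arbitrary blind design and worlds with a single obstacle. Some condition on $\Omega$ is needed, because the design of [10] always succeeds when $\Omega$ is a point.

**Assumption 1.** For some $z_0\in\mathbb R^n$ and $a>0$, the set $\Omega$ contains the ball of radius $\bar r+r_s+2a$ centered at $z_0$.

Let $Z$ be the open ball of radius $a$ centered at $z_0$. The next lemma attaches a segment of failing obstacles to every point of $Z$.

**Lemma 4.** *Let Assumption 1 hold, and let $(U,\Theta,\delta)$ be a blind design. For each $z\in Z$, there are a unit vector $e_z$ and a point $(p_z,\theta_z)\in\Omega\times\mathbb R^\ell$ such that:*

1. *$\mu(p_z,\theta_z)\le0$;*
2. *for every $r\in[\underline r,\bar r]$, the point $(p_z,\theta_z)$ is critical for $U+B_{c,r}$ when $c=z-(r+r_s)e_z$, and its clearance from this obstacle is $d(\|\nabla_pU(p_z,\theta_z)\|)$.*

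*Moreover, on a measurable set $Z'\subset Z$ of positive measure, $e_z$ agrees with a $C^1$ unit vector field defined near $Z'$.*

*Proof.* See Appendix E. ∎

In the plane, thin neighborhoods of such segments cannot overlap too much.

**Lemma 5.** *Let $Z\subset\mathbb R^2$ be a disc, $0<t_1<t_2$ and $0<\eta\le t_2$. For any unit vectors $e_z$, $z\in Z$, the open set*
$$E:=\{(c,t)\in\mathbb R^2\times(t_1,t_2):\ \|c-z+te_z\|<\eta\text{ for some }z\in Z\}$$
*satisfies*
$$|E|\ge\frac{(t_2-t_1)^2\,|Z|}{6t_2\,\big(2+\ln(t_2/\eta)\big)}.$$

*Proof.* See Appendix F. ∎

**Theorem 3.** *Let Assumption 1 hold, and let $(U,\Theta,\delta)$ be any blind design.*

1. *For every $r\in[\underline r,\bar r]$, the design fails for some obstacle $(c,r)\in\mathcal P$. For all but at most $n-1$ values of $r$, the set of such centers has positive measure.*
2. *Let $n=2$, $M\ge2$ and $0<\epsilon\le1$. Suppose that*
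$$\|\nabla_pU(p,\theta)\|\le M\quad\text{whenever }p\in\Omega\text{ and }\mu(p,\theta)\le\delta.\tag{11}$$
*Then the obstacles in $\mathcal P$ for which the design does not succeed with margin $\epsilon$ form a set of measure at least $C_0/\ln(M/\epsilon)$. The constant $C_0>0$ depends only on $\varrho,r_s,\underline r,\bar r$ and $a$.*

*Proof.* The centers in Lemma 4 belong to $\Omega$, and the corresponding critical points lie in $\mathcal F\setminus\mathcal A$. This proves the first assertion of item 1.

Let $\tilde e$ be the $C^1$ field of Lemma 4, and let $z_1\in Z'$ be a density point of $Z'$. Since $\|\tilde e\|=1$, the matrix $\mathcal D\tilde e(z_1)$ is singular. Thus $\det(I_n-t\,\mathcal D\tilde e(z_1))$ is a polynomial in $t$ of degree at most $n-1$, with constant term $1$. Unless $t=r+r_s$ is one of its roots, the map $z\mapsto z-t\tilde e(z)$ is a diffeomorphism near $z_1$. The image of $Z'$ then has positive measure and consists of failing centers. This proves item 1.

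For item 2, let $C_1,C_2,C_3$ denote positive constants with the same dependence as $C_0$. By (2), $\zeta(z)\ge\varrho r_s^2/(4z)$ for $z\le r_s/2$, and therefore $d(M)\ge C_1/M$. Also by (2), the Hessian of $B_{c,r}$ at clearance $z<r_s$ has norm at most
$$\max\{|\zeta'(z)|,\ \zeta(z)/\underline r\}\le C_2/z^2.$$
By (11), the critical points of Lemma 4 have clearance at least $d(M)$.

Put $\eta:=C_3\epsilon/M^2$, with $C_3$ so small that
$$\eta\le\min\{a,\ r_s,\ d(M)/2\},\qquad 4C_2\eta/d(M)^2\le\epsilon.$$
If $\|c-z+(r+r_s)e_z\|<\eta$, then $c\in\Omega$, and the mean value inequality gives $\|\nabla\mathcal V(p_z,\theta_z)\|<\epsilon$ for the obstacle $(c,r)$. Since $\mu(p_z,\theta_z)\le0$ and $\|p_z\|\ge r_0$, the design does not have margin $\epsilon$ for this obstacle.

Now apply Lemma 5 with $t=r+r_s$, $t_1=\underline r+r_s$ and $t_2=\bar r+r_s$. As $M/\epsilon\ge2$, the quantity $2+\ln(t_2/\eta)$ is at most a constant times $\ln(M/\epsilon)$. This proves item 2. ∎

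**Corollary 1.** *Let $n=2$, let Assumption 1 hold, and fix $M\ge2+\max_{c\in\Omega}\|c\|$. Let $\mathcal E(\epsilon)$ be the infimum, over all blind designs satisfying (11), of the measure of the set of obstacles for which the design does not succeed with margin $\epsilon$. For all sufficiently small $\epsilon>0$,*
$$\frac{1}{C\ln(1/\epsilon)}\le\mathcal E(\epsilon)\le\frac{C}{\ln(1/\epsilon)}.$$

*Proof.* The lower bound is Theorem 3. For the upper bound, apply Theorem 1 with the largest $N$ such that $\epsilon_N\ge\epsilon$. This design satisfies (11) for large $N$, by Lemma 2. ∎

**Remark 3.** The failures found in item 2 of Theorem 3 are actual stalls. At $(p_z,\theta_z)$, one has $\nabla_\theta\mathcal V=0$ and $\mu\le0$. A constant input disturbance of norm less than $\epsilon$ therefore holds the robot there forever, and no jump occurs.

**Remark 4.** Proposition 1 shows that item 1 of Theorem 3 is sharp in the plane. Under Assumption 1, a blind design can succeed for almost every center for one radius, but never for two.

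## V. Conclusion

For planar synergistic navigation functions of the form (4), the size of the exceptional set depends on what the switching rule knows. If it knows the center of a single obstacle, there are no exceptions [10]. If it knows only the radius, margin $\epsilon$ can be achieved outside a set of centers of area $O(\epsilon)$. If it knows neither, the least measure of the exceptional set is of order $1/\ln(1/\epsilon)$, under the assumptions of Corollary 1. Blind switching can thus give GAS in an arbitrarily large fraction of one-obstacle worlds, but the margin must be exponentially small in the reciprocal of the failure fraction.

The logarithmic lower bound is proved here only in the plane, and it concerns the margin rather than the synergy gap. It does not apply to switching rules that use obstacle measurements.

## Appendix

### A. Proof of Lemma 1

The first assertion follows the argument of [10, Theorem 1]. The function $\mathcal V$ does not increase along flows and drops by at least $\delta$ at each jump. Hence $\mathcal A$ is stable, and every solution stays in a compact sublevel set and jumps finitely often. Flowing is possible where $\mu<\delta$, and jumping is possible elsewhere, so maximal solutions are complete. After its last jump, a solution is a bounded gradient trajectory in the closed set $\mathcal F$. Its limit points are critical points in $\mathcal F$, and therefore lie in $\mathcal A$.

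Under the disturbance, flows with $\|p\|\ge r_0$ satisfy
$$\dot{\mathcal V}\le-\|\nabla\mathcal V\|^2+\tfrac\epsilon2\|\nabla\mathcal V\|\le-\tfrac{\epsilon^2}2.$$
Jumps still decrease $\mathcal V$ by at least $\delta$. As long as $\|p\|>r_0$, the solution thus remains in a compact sublevel set, and this can last only for a finite time. ∎

### B. Proof of Lemma 2

If $|y-q_{2N}(m)|\le5h/4$, then $|y-q_i(m)|\le\frac54h+\frac12(2^{-i}-h)\le\frac54\,2^{-i}$ for $i\le2N$. Hence $P_m(y)\le\lambda h/N$ and $|P_m'(y)|\le2\lambda2^{-N}/N$. At most two terms of $w_b$ are nonzero at any point, and the cutoffs have derivative $O(1/h)$. Thus $w_b$ and $w_b'$ are $O(1/N)$, which gives item 1.

Let $\Lambda_i:=2^{-i}(\mathbb Z+\frac12)$ and
$$P(y):=\frac\lambda{2N}\sum_{i=N+1}^{2N}\operatorname{dist}(y,\Lambda_i)^2.$$
Since $q_i(m)\in\Lambda_i$, one has $P_m\ge P$ term by term, with equality on $[mh,(m+1)h]$. It follows that $\min\{w_0,w_1\}=P$. If $|y-q_{2N}(m)|\ge3h/4$, the term $i=2N$ alone gives
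$$P_m(y)-P(y)\ge\frac{\lambda}{2N}\Big(\frac9{16}-\frac14\Big)h^2>\delta_N.$$
Since $w_b(y)$ is a convex combination of the values $P_m(y)$ with $m\equiv b$, we obtain
$$w_b(y)\le P(y)+\delta_N\ \Longrightarrow\ |y-q_{2N}(m)|<\tfrac34h\ \text{ for some }m\equiv b.\tag{12}$$
For this $m$, one has $w_b=P_m$ near $y$.

From (6),
$$\mu=\sum_{l=1}^n\psi(\theta_l)+\beta(p)\sum_{l=1}^n\big[(1-\sigma(\theta_l))w_0(y_l)+\sigma(\theta_l)w_1(y_l)-P(y_l)\big].$$
All terms are nonnegative, so each is at most $\delta_N$ on $\mathcal F$. Since $\psi\ge4/81$ on $[\frac13,\frac23]$, no $\theta_l$ lies in that interval. Thus $\sigma$ equals a constant $b_l\in\{0,1\}$ near $\theta_l$, and $\partial W_N/\partial\theta_l=\psi'(\theta_l)$. The zeros of $\psi'$ are $0,\frac12,1$, which gives item 2.

If also $\|p\|\ge r_0$, then $\beta(p)=1$ and $\nabla\beta(p)=0$. Applying (12) to each coordinate gives $m\in\mathbb Z^n$ with $\|y-q_{2N}(m)\|_\infty<h$ and $\nabla_pW_N=g_m(y)$. Item 3 follows. ∎

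### C. Proof of Lemma 3

Let $(y,g)$ belong to the piece of (7) with index $m$. Then $\|y-q_i(m)\|_\infty\le2^{-i}$ for all $i\le2N$. For $N\le j\le2N$, put $\nu_j:=\lambda(j-N)/N$. Splitting the sum in $g_m$ at $j$ gives
$$g=\nu_jy-\frac\lambda N\sum_{i=N+1}^{j}q_i(m)+R,\qquad
\|R\|\le\frac{\lambda\sqrt n}{N}\sum_{i>j}2^{-i}+\epsilon_N\le\frac{C2^{-j}}N.\tag{13}$$
In particular, the case $j=N$ gives $\|g\|\le C2^{-N}/N$.

Say that $(y,g)$ is *attached* to a dyadic cube if that cube contains the cell of index $m$. The sum over $i\le j$ in (13) is the same for all points attached to one cube of side $2^{-j}$.

Only $O(2^{nN})$ cubes of side $2^{-N}$ have an attached point with $y\in S$. Fix such a cube $Q_0$, and let $y_0\in S$ be the first component of one such point. Let $A_1:=\mathcal D_y\Phi(y_0,0)$ and $A_2:=\mathcal D_g\Phi(y_0,0)$, and let $\nu$ be given by the hypothesis at $y_0$. All points attached to $Q_0$ lie in a ball of radius $O(2^{-N})$ about $(y_0,0)$. For large $N$, the Jacobian of $\Phi$ on this ball differs from $(A_1,A_2)$ by $O(2^{-N})$.

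Choose $j\in\{N,\dots,2N\}$ with $|\nu_j-\nu|\le\lambda/N$. Let $(y,g)$ and $(y',g')$ be attached to the same cube $Q\subset Q_0$ of side $2^{-j}$. Then $\|y-y'\|=O(2^{-j})$, and (13) gives
$$g-g'=\nu(y-y')+O(2^{-j}/N).$$
Integrating the Jacobian along the segment between the two points, and using $2^{-N}\le1/N$, we get
$$\Phi(y,g)-\Phi(y',g')=(A_1+\nu A_2)(y-y')+O(2^{-j}/N).$$
The image of the points attached to $Q$ therefore lies within $O(2^{-j}/N)$ of an $(n-k)$-dimensional disc of radius $O(2^{-j})$. Its measure is $O(2^{-nj}N^{-k})$.

There are $2^{n(j-N)}$ cubes $Q$ in $Q_0$, so $Q_0$ contributes $O(2^{-nN}N^{-k})$. Summing over $Q_0$ completes the proof. ∎

### D. Proof of Proposition 1

We first construct a local potential that can be balanced only by obstacles centered on the first axis. Let $e_1:=(1,0)$ and $L(x):=x-r-d(x)$ for $x>0$. Then $L'=1-d'>1$. Let $J$ be the compact interval with $L(J)=[\frac12\min_\Omega\|c\|,\,2\max_\Omega\|c\|]$. For $x$ near $J$ and $p$ near $xe_1$, define the smooth function
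$$G(p,x):=\tfrac12x^2+\varrho\phi(d(x))-B_{L(x)e_1,r}(p).$$
Since $\varrho\phi'(d(x))=-x$, one has
$$\frac{\partial G}{\partial x}=L'(x)\Big[x-\zeta\big(\|p-L(x)e_1\|-r\big)\frac{p_1-L(x)}{\|p-L(x)e_1\|}\Big].$$
At $p=xe_1$, the bracket vanishes, and its partial derivative in $x$ is $1+L'(x)/d'(x)=1/d'(x)\ne0$. The implicit function theorem gives a smooth solution $x(p)$ of $\partial G/\partial x=0$ near the segment $Je_1$, with $x(p)=p_1$ on the axis. By uniqueness, it is even in $p_2$.

Put $U_0(p):=G(p,x(p))$. Then $\nabla U_0(p)=-\nabla B_{c',r}(p)\neq0$ with $c'=L(x(p))e_1$. By (3) and (8),
$$\Phi_r\big(p,\nabla U_0(p)-p\big)\in\mathbb Re_1.\tag{14}$$

Write $U_0-\frac12\|p\|^2=\Delta(x,\alpha)$ in polar coordinates, where now $x=\|p\|$. The function $\Delta$ is even in $\alpha$ and vanishes at $\alpha=0$. On the axis, $\partial^2U_0/\partial p_2^2=x/(r+d(x))$, so
$$\frac{\partial^2\Delta}{\partial\alpha^2}(x,0)=\frac{x^2L(x)}{r+d(x)}>0.$$
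Hence $\Delta$ is strictly increasing in $|\alpha|$ for small $|\alpha|$, uniformly in $x\in J$.

We now glue rotated copies of $U_0$. In the rest of this proof, $h:=\pi/N$ for a large integer $N$, and
$$w_b:=\sum_{m\equiv b\ (\mathrm{mod}\ 2)}\chi(\alpha/h-m)\,\Delta(x,\alpha-mh),\qquad b\in\{0,1\}.$$
These functions are $2\pi$-periodic in $\alpha$. Choose a smooth cutoff $\tilde\beta$ with values in $[0,1]$, supported in the interior of $J$, and equal to $1$ near $L^{-1}([\min_\Omega\|c\|,\max_\Omega\|c\|])$. Set
$$U:=\tfrac12\|p\|^2+\psi(\theta)+\tilde\beta(\|p\|)\big[(1-\sigma(\theta))w_0+\sigma(\theta)w_1\big],$$
and choose
$$0<\delta<\min\Big\{\tfrac4{81},\ \min_{x\in J}\big(\Delta(x,\tfrac34h)-\Delta(x,\tfrac12h)\big)\Big\}.$$

In each nonzero term of $w_b$, one has $\Delta=O(h^2)$ and $\nabla\Delta=O(h)$. Thus $\nabla_pU=p+O(h)$, and the error vanishes unless $\|p\|\in J$. As in Appendix B, $\sigma$ is locally a constant $b\in\{0,1\}$ on $\mathcal F$. For small $h$, the triple is therefore a blind design. For small $\epsilon_0$, success and the margin can fail only inside an influence zone.

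Suppose that $\|\nabla_p\mathcal V\|\le\epsilon\le\epsilon_0$ at a point of $\mathcal F$ in the zone of $(c,r)$. Then $c=\Phi_r(p,g)$ with $g=\nabla_pU-p-\nabla_p\mathcal V=O(h+\epsilon)$. By (9), $L(\|p\|)=\|c\|+O(h+\epsilon)$. If $h$ and $\epsilon_0$ are small, then $\tilde\beta=1$ near $\|p\|$, and so
$$w_b\le\min\{w_0,w_1\}+\delta\le\Delta(x,\tfrac12h)+\delta<\Delta(x,\tfrac34h).$$
This forces $|\alpha-mh|<3h/4$ for some $m\equiv b$. Near $p$, the function $U(\cdot,\theta)$ is then, up to a constant, $U_0$ rotated by the angle $mh$. By (14) and the Lipschitz continuity of $\Phi_r$, the center $c$ is within $C\epsilon$ of the line at angle $mh$. There are $N$ such lines. ∎

### E. Proof of Lemma 4

We place the robot inside a fictitious spherical cavity, where a minimum must exist. For $z\in Z$, define
$$\Psi(z):=\min\big\{U(z+y,\theta)+\varrho\phi(r_s-\|y\|):\ \|y\|<r_s,\ \theta\in\mathbb R^\ell\big\}.$$
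The minimum is attained, because $U$ has compact sublevel sets and the second term tends to infinity as $\|y\|\to r_s$. Let $(y,\theta_z)$ be a minimizer, and put $p_z:=z+y\in\Omega$ and $v:=\nabla_pU(p_z,\theta_z)$.

Since $\theta_z$ minimizes $U(p_z,\cdot)$, one has $\nabla_\theta U=0$ and $\mu\le0$ at $(p_z,\theta_z)$. The second term in $\Psi$ has zero gradient at $y=0$. If $y$ were zero, $(p_z,\theta_z)$ would thus be a critical point of $U$ in $\mathcal F\setminus\mathcal A$, contrary to Definition 2. Hence $y\ne0$, and stationarity gives
$$v=\zeta(r_s-\|y\|)\,e_z,\qquad e_z:=-y/\|y\|.$$
In particular, $v\ne0$ and $d(\|v\|)=r_s-\|y\|$. By (3), the point is critical for $U+B_{c,r}$ when
$$c=p_z-(r+r_s-\|y\|)e_z=z-(r+r_s)e_z.$$
This proves items 1 and 2.

Since $\Psi(z)\le U(z,0)$, the minimizers remain in a bounded set as $z$ ranges over $Z$. Thus $\Psi$ is a minimum of functions of $z$ with uniformly bounded Hessians, and $\Psi-C\|z\|^2$ is concave on $Z$ for some $C$. Wherever $\Psi$ is differentiable, $\nabla\Psi(z)=v$, and so $e_z=\nabla\Psi/\|\nabla\Psi\|$.

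The gradient of a concave function exists almost everywhere and has locally bounded variation. A function of locally bounded variation agrees with a $C^1$ function on a set of positive measure [17, Sections 6.3 and 6.6]. Applying this to $\nabla\Psi$ and normalizing the resulting $C^1$ field proves the last assertion. ∎

### F. Proof of Lemma 5

Let $f$ be the indicator function of $E$, $T:=t_2-t_1$ and $e(\alpha):=(\cos\alpha,\sin\alpha)$. Define
$$F(z,\alpha):=\int f(z-te(\alpha),t)\,dt,\qquad F_m(z):=\frac1{2\pi}\int_0^{2\pi}F(z,\alpha)\,\mathrm e^{-\mathrm im\alpha}\,d\alpha,$$
and write $\langle m\rangle:=\max\{1,|m|\}$. We bound $\sum_m\langle m\rangle|F_m|^2$ from above and from below.

Let a hat denote the unitary Fourier transform in the planar variable. The Jacobi–Anger expansion gives
$$|\hat F_m(\xi)|=\Big|\int\hat f(\xi,t)\,J_{|m|}(t\|\xi\|)\,dt\Big|,$$
where $J_m$ is the Bessel function. For positive integers $m,m'$ of equal parity, the integral $\int_0^\infty J_m(t)J_{m'}(t)\,dt/t$ equals $1/(2m)$ if $m=m'$ and $0$ otherwise [18, Eq. 10.22.55]. For $\xi\ne0$, the functions $\sqrt{2m}\,J_m(t\|\xi\|)$ with $m\ge1$ of a fixed parity are therefore orthonormal in $L^2(dt/t)$. Bessel's inequality, applied to $t\hat f(\xi,t)$ once for each parity, yields
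$$\sum_{m\in\mathbb Z}|m|\,|\hat F_m(\xi)|^2\le2\int t\,|\hat f(\xi,t)|^2\,dt.$$
Also, $|\hat F_0(\xi)|^2\le T\int|\hat f(\xi,t)|^2dt$, because $|J_0|\le1$. By Plancherel's theorem,
$$\int_{\mathbb R^2}\sum_m\langle m\rangle|F_m(z)|^2\,dz\le3t_2|E|.\tag{15}$$

Now let $z\in Z$ and $\gamma:=\eta/t_2\le1$. Then $F(z,\cdot)=T$ on the open arc of half-length $\gamma$ centered at the direction of $e_z$. Averaging over this arc and using Parseval's identity gives
$$T\le|F_0(z)|+\sum_{m\ne0}|F_m(z)|\min\Big\{1,\frac1{|m|\gamma}\Big\}.$$
Comparison with an integral shows that
$$1+2\sum_{m\ge1}\frac{\min\{1,(m\gamma)^{-2}\}}{m}\le4+2\ln\frac1\gamma.$$
By the Cauchy–Schwarz inequality,
$$T^2\le\Big(4+2\ln\frac1\gamma\Big)\sum_m\langle m\rangle|F_m(z)|^2.$$
Integrating over $Z$ and applying (15) completes the proof. ∎
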